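# How Large Must a Model Be to Accelerate Value Iteration?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a planner must remember about the dynamics of a discounted MDP in order to converge faster than Value Iteration (VI). The planner may read the whole transition table at every iteration, randomize, and compute without limit. If its memory is smaller than the number of state-action pairs by a factor polynomial in the number of iterations, it cannot improve on the worst-case error of VI, even by a constant factor. With the memory of an action-value table, it still needs a number of iterations polynomial in $1/(1-\gamma)$. A polylogarithmic number of iterations requires $\tilde\Omega(1/(1-\gamma))$ bits per state-action pair, and a variant of Operator Splitting Value Iteration shows that this is enough. The lower bounds are unconditional and hold for MDPs of size polynomial in the horizon.

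## 1 Introduction

Suppose that we want to solve an MDP with $S$ states, $A$ actions, and horizon $H=1/(1-\gamma)$, and that each sweep over its dynamics $\mathcal P$ is expensive. Value Iteration (VI) stores $O(S)$ numbers and needs about $H$ sweeps to halve its error. Operator Splitting Value Iteration (OS-VI) of Rakhsha et al. (2022) can halve the error in one sweep, but it stores an accurate model $\hat{\mathcal P}$, which may be as large as $\mathcal P$ itself. Is a model necessary for acceleration, and how large does it have to be?

Many methods try to accelerate VI while storing little more than a few value functions. Examples are Anderson acceleration, PID control, and anchoring (Geist and Scherrer, 2018; Farahmand and Ghavamzadeh, 2021; Lee and Ryu, 2023). The known $\Omega(\gamma^k)$ lower bounds require each iterate to lie in a linear span generated by earlier iterates and their backups (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023). They say nothing about a method that fits a compact model, aggregates states, evaluates policies exactly, or runs an interior point method.

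This paper replaces the span condition by a count of bits (Section 2). We construct MDPs in which the value function carries a pointer into a table that is too large to remember (Section 3). They give two lower bounds (Section 4), and a variant of OS-VI gives a matching upper bound on the size of the model (Section 5). Ignoring logarithmic factors, the results are as follows.

| Memory in bits | Sweeps needed for error $H/10$ | Result |
|---|---|---|
| from $S$ to $SA/H^4$ | $H$; VI is optimal, including its constant | Theorem 3 |
| $m\cdot SA$, with $1\le m\le H$ | at least $(H/m)^{1/4}$ | Theorem 4 |
| $H\cdot SA$ | $O(1)$ | Theorem 5 |

In particular, storing a model gives an exponential saving in sweeps over every planner that has only the memory of an action-value table. The model needed for this saving has about $H$ entries per state-action pair.

## 2 From value iteration to pointer chasing

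We consider a finite MDP $(\mathcal X,\mathcal A,r,\mathcal P,\gamma)$ with $S=|\mathcal X|$, $A=|\mathcal A|$, and rewards in $[0,1]$. We call $\mathcal P(\cdot|x,a)$ a *row*, and write $(\mathcal PV)(x,a)$ for the mean of $V$ under it. The Bellman optimality operator is $(T^*V)(x)=\max_a\{r(x,a)+\gamma(\mathcal PV)(x,a)\}$, and its fixed point is $V^*$. The value of a policy $\pi$ is $V^\pi$. We write $\log$ for the base-2 logarithm and $[n]$ for $\{1,\dots,n\}$.

### 2.1 Planners of limited width

A planner knows $\mathcal X$, $\mathcal A$, and $\gamma$, and has free access to a clock and a random seed. It first makes $k_0\ge0$ *learning sweeps*, in which it may build a model of the dynamics. It then gets free access to $r$ and makes $k$ *planning sweeps*. Finally, it outputs a value function $\hat V$ or a deterministic policy $\hat\pi$. Its computation is unrestricted.

The planner has *width* $M\ge1$ if it is of one of the following two types.

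- **Sequential.** A sweep presents the rows one at a time, state by state. The order of the states is fixed in advance and is the same in all sweeps. The planner has $M$ bits of memory. After each row, it replaces the memory by an arbitrary function of the memory and the row. The output is computed from the final memory.
- **Synchronous.** Memory is unlimited. In a sweep, the planner chooses for each state an arbitrary function of the rows of that state, and receives all the function values at once. Their prescribed lengths add up to at most $M$ bits.

At $b$-bit precision, a sweep of either type computes $T^*V$ with width $O(Sb)$. The query $V\mapsto\mathcal PV$ used by OS-VI has width $O(SAb)$. A sequential sweep can also perform a Gauss-Seidel update or an epoch of model fitting.

Our benchmark is VI started from $V_0(x)=\max_a r(x,a)+\gamma H/2$. Since $0\le V^*\le H$, its initial error is at most $\gamma H/2$. Therefore
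$$
\|V_k-V^*\|_\infty\le\frac{\gamma^{k+1}}{2(1-\gamma)}. \tag{2.1}
$$
Rounding the iterates to $b$ bits adds only $O(H^22^{-b})$ to this error.

### 2.2 Pointer chasing

Let $\Omega$ be a set of $N$ *pointers*. Draw $p_0\in\Omega$ and maps $f_1,\dots,f_L:\Omega\to\Omega$ independently and uniformly, and set $p_t=f_t(p_{t-1})$. We call $t$ a *layer*. The layers $1,\dots,L$ are divided into *groups*, with consecutive layers in different groups.

A *protocol* is a sequence of $R$ messages of $M$ bits each. Every message has a prescribed group as its sender. It is a deterministic function of the maps of that group and the earlier messages. From a prescribed message onwards, messages may also depend on $p_0$.

The *progress* of the protocol is a counter that starts at $0$ when $p_0$ becomes available. It moves from $t$ to $t+1$ at a message whose sender contains layer $t+1$. Progress thus counts the pointers that one could compute by following the chain. The next lemma says that short messages cannot get further.

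**Lemma 1.** *Suppose that the final progress is $\ell<L$. Let $\mathcal O\subseteq\Omega$ be a set of at most $J$ pointers, computed from $p_0$, the messages, and the maps outside the group of layer $\ell+1$. Then*
$$
\mathbb P(p_{\ell+1}\in\mathcal O)\le\frac{2\,(R(M+2)+J)}{N}.
$$

The proof, in Appendix B.1, adapts the method of Mao et al. (2025).

One can turn pointer chasing into an MDP by using one state per pointer. This gives $S\ge N$, so the resulting bound does not even cover the memory used by VI. We need an MDP with far more pointers than states.

## 3 Hiding a pointer in a value function

Each state will be a short claim about $p_t$, and its value will be high when the claim is true. The difficulty is that Bellman backups never amplify differences between values. If every layer lost a constant fraction of the gap between true and false claims, only logarithmically many layers would matter. Encoding pointers as polynomials keeps the loss at $O(1/L)$ per layer.

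### 3.1 Claims, lists, and offers

Fix a prime $q$ and positive integers $d<q$, $h$, and $B\ge2$ with $h\lfloor B/2\rfloor\le q^d$. The polynomials of degree at most $d$ over $\mathbb F_q$ form $q^d$ classes modulo additive constants. Let $\Phi$ be a fixed, ordered union of $h\lfloor B/2\rfloor$ of these classes. A pointer is a polynomial together with a *tag*:
$$
\Omega=\Phi\times[h],\qquad N=qh^2\lfloor B/2\rfloor .
$$

A *claim* in layer $t\in\{0,\dots,L\}$ is a tuple $x=(t,c,\sigma,j)$ with $c,\sigma\in\mathbb F_q$ and $j\in[h]$. A pointer $(\varphi,j')$ *satisfies* $x$ if $\varphi(c)=\sigma$ and $j'=j$. The claim is *true* if $p_t$ satisfies it, and *false* otherwise. Each layer has $q^2h$ claims. Since $d<q$, the true claims of layer $t$ determine $p_t$.

For a claim $x$ in layer $t\ge1$ and a tag $j'$, define the ordered *list*
$$
\Lambda(x,j')=\{\varphi\in\Phi:\ f_t(\varphi,j')\text{ satisfies }x\}.
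$$
Given an index $a\in[B]$, the *offer* of $(x,a)$ is generated as follows. Draw $j'\in[h]$ and $c'\in\mathbb F_q$ independently and uniformly. If $\Lambda(x,j')$ has an $a$-th entry $\varphi$, the offer is the claim $(t-1,c',\varphi(c'),j')$. Otherwise, it is a sink state $\bot$.

We say that $(x,a)$ *names* the pointer $(\varphi,j')$ if $\varphi$ is the $a$-th entry of $\Lambda(x,j')$. It names at most one pointer per tag. A list *overflows* if it has more than $B$ entries.

**Lemma 2.** *Let $x$ be a claim in layer $t\ge1$.*

1. *If $(x,a)$ does not name $p_{t-1}$, its offer is true with probability at most $d/(qh)$. When $x$ is false, this applies to every $a$.*
2. *If $x$ is true and no list overflows, some $(x,a)$ names $p_{t-1}$. Its offer is true whenever the drawn tag is that of $p_{t-1}$.*
3. *The probability that some list overflows is at most $Lq^2h^2e^{-B/6}$.*

In both MDPs below, $\bot$ and the claims of layer $0$ are absorbing. The reward is $1$ at the true claims of layer $0$ and is $0$ elsewhere. Hence the reward depends only on $p_0$.

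### 3.2 An MDP with many actions

Take $h=1$ and $B=A$. The states are the claims and $\bot$. At a claim $x$ in layer $t\ge1$, action $a$ moves the agent to the offer of $(x,a)$.

An agent that knows the pointers can pass from true claims to true claims. An agent at a false claim has to rely on two distinct polynomials agreeing at a random point. There are $(L+1)q^2+1$ states, while the number of pointers can be as large as $q^{d+1}$.

### 3.3 An MDP with two actions

The previous MDP stores at most one pointer per row, so it fits in about the memory of an action-value table. We now store up to $h$ pointers per row and let the agent retrieve the one it wants by repeated sampling.

Let $B$ be a power of two. Each claim $x$ in layer $t\ge1$ is the root of a binary decision tree with $B-1$ states, in which the agent selects $a\in[B]$ in $\log B$ steps. The last of these steps draws the offer $y$ of $(x,a)$ and leads to a state $(x,y)$. There, the agent either *accepts* and moves to $y$, or *rejects* and returns to $x$. All these states belong to layer $t$.

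One such *trial* takes $\tau=\log B+1$ steps. Obtaining a desired tag takes $h$ trials on average. Obtaining a true offer from a false claim takes at least $qh/d$ trials on average. We choose the parameters so that the first can be done $L$ times within the horizon, while the second is unlikely to happen once.

**Remark.** Testing a claim at a random point of a polynomial, so that false claims tend to remain false, is a standard idea from interactive proofs (Lund et al., 1992; Goldwasser et al., 2015). The view of stochastic control as a proof checked by Nature goes back to Papadimitriou (1985). Pointer chasing is a standard source of streaming lower bounds (Nisan and Wigderson, 1993; Feigenbaum et al., 2008). Appendix C compares these lines of work with our results.

## 4 Lower bounds on the convergence of planners

Probabilities in this section are over the MDP and the seed of the planner. Each bound therefore also holds for some fixed MDP, with probability over the seed alone.

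### 4.1 Planners with less memory than an action-value table

**Theorem 3.** *Let $k\ge1$, $k_0\ge0$, $A\ge2$, and $\gamma,\delta\in(0,1)$. There is a distribution over MDPs with $A$ actions and $S\le8(k+2)^3\lceil\log A\rceil^2/\delta^2$ states with the following property. Consider any planner with $k_0$ learning sweeps, $k$ planning sweeps, and width*
$$
S\le M\le\frac{\delta^2\,SA}{192\,(k+2)^3(k_0+k)\lceil\log A\rceil}.
$$
*With probability at least $1-\delta$, its output satisfies, according to its type,*
$$
\|\hat V-V^*\|_\infty\ge(1-\delta)\frac{\gamma^{k+1}}{2(1-\gamma)}
\qquad\text{or}\qquad
\|V^{\hat\pi}-V^*\|_\infty\ge(1-\delta)\frac{\gamma^{k+2}}{1-\gamma}.
$$

The first bound differs from the guarantee (2.1) of VI only by the factor $1-\delta$. The range of $M$ contains the width of VI once $A$ exceeds a fixed polynomial in $k_0+k$, $1/\delta$, and the precision $b$. From that point on, VI is minimax optimal up to this factor and rounding. Additional memory does not help until it is within a factor of about $k^3(k_0+k)$ of $SA$.

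The theorem also gives a bound in terms of $S$. Take $k=\lfloor H\rfloor$, $k_0=0$, $\delta=1/4$, and let $A$ be a large constant power of $H$. For every constant $C$, a planner of width $S^C$ then needs $\tilde\Omega(S^{1/3})$ sweeps to reach error $H/10$. This much memory allows exact policy evaluation and $S\times S$ Newton systems. The same pass lower bound follows for streaming linear programming in $S$ variables, since each row gives one constraint of the Bellman linear program.

### 4.2 Planners with more memory than an action-value table

**Theorem 4.** *Let $\tau=\lceil3\log H\rceil+7$, $k_0\ge0$, and $k\ge1$ with $8(k+1)\tau\le H$. There is a distribution over MDPs with two actions and $S\le2^{17}H^6$ states with the following property. Consider any planner with $k_0$ learning sweeps, $k$ planning sweeps, and width*
$$
M\le\frac{S\,H}{2^{24}\,(k+1)^3(k_0+k)\,\tau^2}.
$$
*With probability at least $0.9$, its output satisfies $\|\hat V-V^*\|_\infty\ge H/4$ or $\|V^{\hat\pi}-V^*\|_\infty\ge H/2$, according to its type.*

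With $m\ge1$ bits per state-action pair, the total number of sweeps must therefore be $\Omega\big((H/(m\log^2H))^{1/4}\big)$. A planner that stores polylogarithmically many action-value tables at polylogarithmic precision needs $\tilde\Omega(H^{1/4})$ sweeps, whatever it writes in them. Conversely, a planner that finishes in polylogarithmically many sweeps needs $\tilde\Omega(H)$ bits per pair. We next show that this amount suffices.

## 5 Operator splitting with a model of optimal size

Given a value function $U$, OS-VI solves the auxiliary MDP with dynamics $\hat{\mathcal P}$ and reward $r+\gamma(\mathcal P-\hat{\mathcal P})U$. Its supremum-norm analysis guarantees acceleration when $\|\mathcal P-\hat{\mathcal P}\|_\infty<1-\gamma$. A model with $\tilde O(H)$ samples per row can have error close to $2$ in this norm. It is nevertheless sufficient if we add a variance term that keeps the iterates above $V^*$.

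For $\Delta>0$ and $w:\mathcal X\to[0,\Delta]$, define
$$
\mathcal E_{x,a}(w)=(\hat{\mathcal P}w)(x,a)-\frac{1}{4\Delta}\operatorname{Var}_{\hat{\mathcal P}(\cdot|x,a)}(w).
$$

**Algorithm 1** (OS-VI with a sampled model). The inputs are $k$ and $\delta$.

1. Set $\iota=\ln(120kSAH/\delta)$, $m=\lceil252H\iota\rceil$, and $\zeta=H2^{-k-\lceil\log(28H)\rceil}$. Initialize $U\equiv H$ and $\Delta=H$.
2. Repeat $k$ times:
   - Make one sweep. For each row, store $m$ fresh independent samples, whose empirical distribution is $\hat{\mathcal P}(\cdot|x,a)$. Also store the slack $s(x,a)=U(x)-r(x,a)-\gamma(\mathcal PU)(x,a)$, rounded down to a multiple $\tilde s(x,a)$ of $\zeta$.
   - With $\xi=\Delta/(28H)$, compute the fixed point $w$ of
   $$(\mathcal Gw)(x)=\operatorname{clip}_{[0,\Delta]}\Big(\min_a\{\tilde s(x,a)+\gamma\mathcal E_{x,a}(w)\}-4\xi\Big).$$
   - Replace $U$ by $U-w$, rounded up to a multiple of $\zeta$. Replace $\Delta$ by $3\Delta/4$.
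3. Output $U$.

Stored values and slacks are clipped to $[0,H]$, which has no effect on the event analysed below. Without the variance term, the offset $4\xi$, the clipping, and the rounding, $U-w$ is exactly the OS-VI update of $U$.

**Theorem 5.** *Algorithm 1 makes $k$ sweeps and has width $O\big(SA\,(H\log(2S)\log(2kSAH/\delta)+k)\big)$, as either a sequential or a synchronous planner. For every MDP, with probability at least $1-\delta$, its output satisfies $\|U-V^*\|_\infty\le(3/4)^kH$.*

Theorems 4 and 5 answer the question in the title. Up to logarithmic factors, $1/(1-\gamma)$ bits per state-action pair are necessary and sufficient, in the worst case, to plan in polylogarithmically many sweeps.

## 6 Conclusion

We showed that worst-case acceleration of VI requires memory. VI is optimal among planners whose width is well below $SA$. The nearly horizon-free convergence that OS-VI obtains from a model requires width $\tilde\Theta(SAH)$.

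Several questions remain open. We do not know the right exponent between the two regimes, and the exponent $1/4$ in Theorem 4 may be improvable. Our bounds concern sweeps, so they do not cover planners that read individual rows in an adaptively chosen order. They cover models that the planner learns in $k_0$ sweeps, but not arbitrary advice about $\mathcal P$ supplied from outside.

## A List of appendices

- Appendix B contains the proofs: pointer chasing (B.1), the reduction from planning (B.2), the two lower bounds (B.3 and B.4), and the convergence of Algorithm 1 (B.5).
- Appendix C contains the extended related work.

## B Proofs

### B.1 Pointer chasing

**Proof of Lemma 1.** Call $(t,p)$ a *cell*, with value $f_t(p)$. We describe an observer who sees the messages and some additional information.

For each group $G$, the observer maintains a set $Y_G$ of possible assignments to the cells of $G$. Conditionally on everything seen so far, the groups are independent and uniform on these sets. This property is preserved because each observation is either the independent pointer $p_0$ or, given the past, a function of a single group.

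Some cells are declared *fixed*, and their values are constant on $Y_G$. The other cells are *free*. Let $n_G$ be the number of free cells of $G$, and define the *deficiency*
$$
D_G=n_G\log N-\log|Y_G|\ \ge0 .
$$
We call $G$ *dense* if, for every set $I$ of its free cells, every assignment to $I$ has probability at most $(2/N)^{|I|}$. Initially, all cells are free, all groups are dense, and all deficiencies are zero.

*Restoring density.* We use the density-restoring partition of Göös et al. (2017). Start with $Z_1=Y_G$. While $Z_i$ is nonempty, choose an inclusion-maximal set $I_i$ of free cells that has an assignment of relative frequency at least $(2/N)^{|I_i|}$ in $Z_i$. The empty set always qualifies. Let $W_i$ be the elements of $Z_i$ with this assignment, and set $Z_{i+1}=Z_i\setminus W_i$.

The observer learns which $W_i$ contains the actual assignment, sets $Y_G=W_i$, and fixes the cells of $I_i$. By maximality of $I_i$, the group is dense again. Let $z_i=|Z_i|/|Z_1|$. Since $|W_i|\ge(2/N)^{|I_i|}|Z_i|$, the new deficiency is at most
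$$
D_G-|I_i|+\log(1/z_i).
$$
The expectation of the last term is
$$
\sum_i(z_i-z_{i+1})\log(1/z_i)\le\int_0^1\log(1/z)\,\mathrm dz<2 .
$$

*The observer.* When $p_0$ becomes available, the observer learns it and *aborts* if the cell $(1,p_0)$ is fixed. For each message, with sender $G$, the observer does the following.

1. If this message raises the progress from $t-1$ to $t$, learn $p_t$ and fix the cell $(t,p_{t-1})$. Abort if the cell $(t+1,p_t)$ is fixed.
2. Learn the message.
3. Restore the density of $G$.

Suppose that the observer learns $p_t$ and does not abort. Then $(t+1,p_t)$ is free. Its group is dense, because it is not the group currently being processed. That group is not touched until it next sends a message, at which point step 1 reveals $p_{t+1}$ before anything else. Thus, until it is revealed,
$$
\text{every value of }p_{t+1}\text{ has conditional probability at most }2/N. \tag{B.1}
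$$
The same bound holds for $p_0$.

*Counting fixed cells.* Learning a variable with at most $n$ values increases $-\log|Y_G|$ by at most $\log n$ in expectation. Step 1 also removes one free cell, so it does not increase the expected deficiency. Step 2 increases it by at most $M$. Step 3 increases the sum of the deficiency and the number of cells fixed in that step by at most $2$ in expectation.

Let $F$ be the total number of cells fixed in step 3 before the observer stops. Deficiencies are nonnegative, so
$$
\mathbb E F\le R(M+2).
$$

When $p_t$ is about to be revealed, all fixed cells of layer $t+1$ were fixed in step 3. By (B.1), the conditional probability of aborting is at most $2/N$ times their number. Each layer is tested at most once, so the total probability of aborting is at most $2\,\mathbb EF/N$.

If the observer never aborts, (B.1) holds for $p_{\ell+1}$ at the end. By independence of the groups, it still holds after conditioning on all the other groups. The set $\mathcal O$ is then determined, and it contains $p_{\ell+1}$ with probability at most $2J/N$. Adding the two probabilities proves the lemma. ∎

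### B.2 The reduction from planning

**Proof of Lemma 2.** Write $p_{t-1}=(\varphi^*,j^*)$. Since $f_t(p_{t-1})=p_t$, we have $\varphi^*\in\Lambda(x,j^*)$ if and only if $x$ is true. This gives part 2 and the last sentence of part 1.

Suppose that $(x,a)$ does not name $p_{t-1}$. A true offer requires the drawn tag to be $j^*$, which has probability $1/h$. The $a$-th entry of $\Lambda(x,j^*)$, if it exists, is a polynomial $\varphi\ne\varphi^*$. It agrees with $\varphi^*$ at no more than $d$ of the $q$ points. This proves part 1.

Since $\Phi$ is closed under adding constants, a uniform pointer satisfies a given claim with probability $1/(qh)$. The length $Z$ of a list is therefore binomial with mean $\lfloor B/2\rfloor$, and
$$
\mathbb P(Z\ge B)\le2^{-B}\,\mathbb E2^Z\le2^{-B}e^{B/2}\le e^{-B/6}.
$$
There are $Lq^2h^2$ lists, which proves part 3. ∎

Both MDPs have fixed state and action sets, and the rows of layer $t$ depend only on $f_t$. Given an order of the groups, we label the states so that a sequential sweep visits the groups in this order, each as one contiguous block. The absorbing states, whose rows are known, are placed in the last block. In either MDP, a deterministic policy $\hat\pi$ selects one index $\hat a(x)\in[B]$ at each claim $x$ outside layer $0$.

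**Lemma 6.** *Suppose that there are $g$ groups, and that going through them $k$ times in the given order makes progress $L-2$. Fix a threshold $\theta$ and a planner of width $M$ with $k_0$ learning and $k$ planning sweeps. Let*
$$
\eta=\frac{2\,\big(g(k_0+k)(M+2)+q^2h^2\big)}{N}+Lq^2h^2e^{-B/6}.
$$
*With probability at least $1-\eta$, no list overflows and the following holds.*

- *If the output is $\hat V$, the claims of layer $L-1$ with $\hat V(x)>\theta$ are not exactly the true ones.*
- *If the output is $\hat\pi$, there is no claim $x$ of layer $L$ for which $(x,\hat a(x))$ names $p_{L-1}$.*

**Proof.** Fix the seed. The planner defines a protocol with $R=g(k_0+k)$ messages. For a sequential planner, the message of a group is the memory at the end of its block. For a synchronous planner, it is the list of answers from the states of that group, padded to $M$ bits. The reward is a function of $p_0$, so only the messages of planning sweeps depend on $p_0$. The output is determined by the messages and $p_0$.

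For a value output, let $\mathcal O$ contain the pointer that satisfies exactly the claims of layer $L-1$ with $\hat V(x)>\theta$, if such a pointer exists. There is at most one.

For a policy output, let $\mathcal O$ contain all pointers named by $(x,\hat a(x))$ for $x$ in layer $L$. There are at most $q^2h^2$ of them. This set depends only on the output and $f_L$, and layer $L$ is outside the group of layer $L-1$.

In both cases, apply Lemma 1 with $\ell=L-2$ and add the overflow probability from Lemma 2. ∎

### B.3 The lower bound for many actions

**Proof of Theorem 3.** Let $L=k+2$, $K=k_0+k$, and $d=\lceil\log A\rceil$. By Bertrand's postulate, there is a prime $q\in[dL/\delta,\,2dL/\delta]$. Then $d<q$ and $A\le q^d$, so the MDP of Section 3.2 is well defined. It has
$$
S=(L+1)q^2+1\le2Lq^2\le8L^3d^2/\delta^2
$$
states.

*Values.* An agent that starts in layer $t$ receives no reward before step $t$. If no list overflows, part 2 of Lemma 2 shows that a true claim of layer $t$ has value $\gamma^tH$.

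By part 1, each transition out of a false claim leads to a true claim with probability at most $d/q$. From a false claim, the probability of ever reaching a true one is thus at most $Ld/q\le\delta$. A false claim of layer $t$ therefore has value at most $\delta\gamma^tH$. The same count gives $V^{\hat\pi}(x)\le\delta\gamma^LH$ at any claim $x$ of layer $L$ for which $(x,\hat a(x))$ does not name $p_{L-1}$.

*Progress.* Make each layer its own group, and order the groups as $L,L-1,\dots,1$. Each planning sweep raises the progress by exactly one. The final progress is $k=L-2$.

*Failure probability.* We have
$$
N\ge\frac{qA}{3}\ge\frac{SA}{6Lq}\ge\frac{\delta SA}{12dL^2}.
$$
Since $q^2\le S\le M$, the first term of $\eta$ is at most
$$
\frac{8KLM}{N}\le\frac{96\,dKL^3M}{\delta SA}\le\frac\delta2 .
$$
The two bounds on $M$ imply $A\ge192dL^3/\delta^2\ge96q/\delta$. Using $L\le q$ and $e^{-z}\le6/z^3$, the second term of $\eta$ is at most $q^3e^{-16q/\delta}\le\delta/2$.

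*Conclusion.* Apply Lemma 6 with $\theta=(1+\delta)\gamma^{k+1}H/2$. For a value output, some claim of layer $k+1$ lies on the wrong side of $\theta$. The error there is at least $(1-\delta)\gamma^{k+1}H/2$. For a policy output, the loss at every true claim of layer $k+2$ is at least $(1-\delta)\gamma^{k+2}H$. ∎

### B.4 The lower bound for two actions

**Proof of Theorem 4.** Let $K=k_0+k$ and
$$
L=2k+2,\quad B=2^{\tau-1},\quad\beta=\gamma^\tau,\quad h=\Big\lfloor\frac1{4L(1-\beta)}\Big\rfloor,\quad d=2\tau,
$$
and choose a prime $q\in[64\tau L,\,128\tau L]$.

*Parameters.* We have $64H^3\le B\le128H^3$ and $1/H\le1-\beta\le\tau/H$. The assumption on $k$ reads $4L\tau\le H$. It gives $h\ge1$, $\tau\le H/16$, and $H\ge112$. Consequently,
$$
\frac1{8L}\le h(1-\beta)\le\frac1{4L},\qquad\frac{H}{8L\tau}\le h\le\frac H{4L}. \tag{B.2}
$$
Also $q\le32H$ and $qh\le32\tau H\le2H^2$. The number $n=q^2h$ of claims per layer thus satisfies $n\le B$. Finally, $hB/2\le B^2\le q^d$, so the MDP of Section 3.3 is well defined.

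Counting tree states, offer states, and absorbing states gives
$$
S=Ln(B-1)+Ln(n+1)+n+1\le4LnB\le Hq^2B\le2^{17}H^6 .
$$
As $N=qh^2B/2$, we obtain
$$
\frac NS\ge\frac{h}{8Lq}\ge\frac{H}{2^{13}L^3\tau^2}=\frac{H}{2^{16}(k+1)^3\tau^2}. \tag{B.3}
$$

*Values of true claims.* Suppose that no list overflows. At a true claim of layer $t$, let the agent select the index that names $p_{t-1}$, and accept exactly when the offer carries the tag of $p_{t-1}$. By Lemma 2, it then moves only through true claims. The number $Z$ of trials needed to reach layer $0$ has mean at most $Lh$. By (B.2), every true claim has value at least
$$
H\,\mathbb E\beta^Z\ge H\big(1-(1-\beta)Lh\big)\ge3H/4 .
$$

*Values of false claims.* Start from a false claim and follow any policy. No reward is received before a true offer appears. Until then, every trial starts from a false claim. The first true offer therefore appears in trial $i$ with probability at most $d/(qh)$, and the return in that case is at most $\beta^iH$. By (B.2), the value is at most
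$$
H\sum_{i\ge1}\beta^i\frac d{qh}\le\frac{Hd}{qh(1-\beta)}\le\frac{8LdH}{q}\le\frac H4 .
$$
By part 1 of Lemma 2, the same argument gives $V^{\hat\pi}(x)\le H/4$ at any claim $x$ of layer $L$ for which $(x,\hat a(x))$ does not name $p_{L-1}$.

*Progress and failure probability.* Use two groups, the odd layers followed by the even layers. Each planning sweep raises the progress by two, so the final progress is $2k=L-2$. By (B.3) and the bound on $M$, we have $KM/N\le2^{-8}$. Hence
$$
\eta\le\frac{12KM}{N}+\frac{4q}{B}+B^2e^{-B/6}\le\frac{12}{256}+\frac2{H^2}+B^2e^{-B/6}<0.1 .
$$

*Conclusion.* Apply Lemma 6 with $\theta=H/2$. A value output has error at least $H/4$ at some claim of layer $L-1$. A policy output loses at least $H/2$ at every true claim of layer $L$. ∎

### B.5 Convergence of Algorithm 1

When a pair $(x,a)$ is fixed, we abbreviate $(\mathcal Pv)(x,a)$ to $\mathcal Pv$, and write $\operatorname{Var}$ for the variance under the true row.

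**Lemma 7.** *For $v,w:\mathcal X\to[0,\Delta]$, we have $\mathcal E_{x,a}(v)-\mathcal E_{x,a}(w)\le\max_y(v(y)-w(y))$. Hence $\mathcal G$ is a $\gamma$-contraction of $[0,\Delta]^{\mathcal X}$, and $\mathcal Gv-\mathcal Gw\le\gamma\|(v-w)_+\|_\infty$.*

**Proof.** The derivative of $\mathcal E_{x,a}$ with respect to $w(y)$ is
$$
\hat{\mathcal P}(y|x,a)\Big(1-\frac{w(y)-\hat{\mathcal P}w}{2\Delta}\Big).
$$
On $[0,\Delta]^{\mathcal X}$ these numbers are nonnegative and sum to one. Integrating along the segment from $w$ to $v$ gives the first statement. The others follow because taking a minimum and clipping are monotone and nonexpansive. ∎

**Lemma 8.** *Let $v:\mathcal X\to[0,\Delta]$ be independent of the current samples at $(x,a)$. With probability at least $1-4e^{-\iota}$,*
$$
\mathcal Pv-\frac{\operatorname{Var}(v)}{2\Delta}-\xi\ \le\ \mathcal E_{x,a}(v)\ \le\ \mathcal Pv+\xi .
$$

**Proof.** Rescale so that $\Delta=1$. Let $Y$ take values in $[0,1]$, and let $\bar Y$ be the average of $m$ independent copies. For $0<\lambda\le1$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ and Chernoff's method give
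$$
|\bar Y-\mathbb EY|\le\lambda\operatorname{Var}(Y)+\frac{\iota}{\lambda m}
$$
with probability at least $1-2e^{-\iota}$.

Apply this with $\lambda=1/6$ to $v$ and to $(v-\mathcal Pv)^2$. Both have variance at most $\operatorname{Var}(v)$, so both deviations are at most $\epsilon=\operatorname{Var}(v)/6+6\iota/m$. The empirical variance equals $\hat{\mathcal P}(v-\mathcal Pv)^2-(\hat{\mathcal P}v-\mathcal Pv)^2$, and is thus within $2\epsilon$ of $\operatorname{Var}(v)$. Therefore
$$
\Big|\mathcal E_{x,a}(v)-\mathcal Pv+\tfrac14\operatorname{Var}(v)\Big|\le\tfrac32\epsilon=\tfrac14\operatorname{Var}(v)+\frac{9\iota}m .
$$
The choice of $m$ gives $9\iota/m\le1/(28H)$. ∎

**Proof of Theorem 5.** Each row contributes $m$ states and one number of $O(k+\log(2H))$ bits. This gives the stated width. The choice of $\zeta$ ensures that $\zeta\le\xi$ in every iteration.

We show that each iteration preserves, with probability at least $1-\delta/k$, the invariant
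$$
T^*U\le U,\qquad U-V^*\le\Delta .
$$
It holds initially. Its first part implies $s\ge0$ and $U\ge V^*$. Condition on the earlier iterations, and set
$$
u=U-V^*,\qquad\psi(z)=\frac{z^2}{2\Delta},\qquad v=\psi(u).
$$
Let $U'$ be the next iterate.

*Concentration.* For $x\in\mathcal X$ and $\theta\in[0,\Delta]$, let $w^{x,\theta}$ be the fixed point of the contraction that equals $\mathcal G$ outside $x$ and equals $\theta$ at $x$. This function is independent of the samples at $x$. By uniqueness of the fixed point, $w=w^{x,w(x)}$. By Lemma 7, $\|w^{x,\theta}-w^{x,\theta'}\|_\infty\le|\theta-\theta'|$.

At each $(x,a)$, apply Lemma 8 to $v$ and to all $w^{x,\theta}$ with $\theta$ a multiple of $\xi$. These are at most $30H$ functions. All the inequalities hold with probability at least $1-120SAHe^{-\iota}=1-\delta/k$. On this event, approximating $w$ by the nearest $w^{x,\theta}$ gives
$$
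\mathcal E_{x,a}(w)\le\mathcal Pw+3\xi\qquad\text{for all }(x,a). \tag{B.4}
$$

*First part of the invariant.* Since $w\ge0$ and the values of $U$ are multiples of $\zeta$, we have $U'\le U$. If $w(x)=0$, then $(T^*U')(x)\le(T^*U)(x)\le U(x)=U'(x)$.

If $w(x)>0$, the fixed-point equation and (B.4) give $w(x)\le s(x,a)+\gamma\mathcal Pw-\xi$ for every $a$. Hence
$$
r(x,a)+\gamma\mathcal PU'\le U(x)-s(x,a)-\gamma\mathcal Pw+\zeta\le U(x)-w(x)\le U'(x).
$$

*Second part of the invariant.* The Bellman equation gives $u(x)\le s(x,a)+\gamma\mathcal Pu$ for every $a$. On $[0,\Delta]$, the function $\psi$ is increasing and 1-Lipschitz. In particular, $\operatorname{Var}(v)\le\operatorname{Var}(u)$. Using $s\ge0$, $\psi(\gamma z)\le\gamma\psi(z)$, and Lemma 8,
$$
\begin{aligned}
v(x)&\le s(x,a)+\gamma\psi(\mathcal Pu)
=s(x,a)+\gamma\Big(\mathcal Pv-\frac{\operatorname{Var}(u)}{2\Delta}\Big)\\
&\le\tilde s(x,a)+\gamma\mathcal E_{x,a}(v)+2\xi .
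\end{aligned}
$$
As $v\le\Delta$, it follows that $v\le\mathcal Gv+6\xi$. Subtracting $w=\mathcal Gw$ and applying Lemma 7 gives $\|(v-w)_+\|_\infty\le6H\xi$. Finally, $z-\psi(z)\le\Delta/2$ on $[0,\Delta]$, so
$$
U'-V^*\le u-\psi(u)+6H\xi+\zeta\le\frac\Delta2+7H\xi=\frac{3\Delta}4 .
$$
A union bound over the $k$ iterations completes the proof. ∎

## C Extended related work

### C.1 Lower bounds for planning

Goyal and Grand-Clément (2023) and Lee and Ryu (2023) prove lower bounds for first-order methods that satisfy a span condition. Salgia and Chi (2024) bound the number of communication rounds for a class of federated Q-learning algorithms. These results restrict the form of the update. Theorems 3 and 4 allow arbitrary updates and restrict only the number of bits.

Chen and Wang (2017) prove unconditional bounds on how much of the input a planner must read. A single sweep already reads all of it, so such bounds do not limit the number of sweeps.

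### C.2 Lower bounds for streaming algorithms

A sequential planner is a multi-pass streaming algorithm, and shortest-path problems are deterministic MDPs. Guruswami and Onak (2016) show that deciding distance $O(k)$ in $k$ passes needs memory $n^{1+\Omega(1/k)}/k^{O(1)}$ on $n$ vertices. This exceeds the memory of VI only for $k=O(\log n/\log\log n)$. It therefore leaves open planning in polylogarithmically many sweeps. Stochastic transitions allow us to make the number of sweeps polynomial in the number of states.

Assadi et al. (2019) prove polynomial pass lower bounds for the lexicographically first maximal independent set and for minimum cuts with exponentially large weights. Our instances have bounded rewards and a polynomial horizon, and remain hard at error $\Omega(H)$.

On the algorithmic side, Liu et al. (2023) solve linear programs in $S$ variables with $\tilde O(S^2)$ memory and $\tilde O(\sqrt S)$ passes. Theorem 3 shows that a polynomial dependence on $S$ cannot be avoided.

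### C.3 Planning with models and samples

Rakhsha et al. (2022, 2024) bound the rate of convergence in terms of the accuracy of a given model. Their results do not address how large the model must be.

Variance-reduced value iteration (Sidford et al., 2018) combines exact products $\mathcal PU$ with samples and keeps its iterates on one side of $V^*$. Jin et al. (2024, 2025) reach polylogarithmically many exact products with $\tilde O(H^2)$ samples per pair. Those samples can be used and discarded one at a time when a simulator is always available. In our setting, each visit to the dynamics costs a sweep, and the question is how much must be kept between visits.

Theorem 5 is included to show that the memory threshold of Theorem 4 is tight. Its proof combines OS-VI with established tools: the total variance argument of Azar et al. (2013), the leave-one-out construction of Agarwal et al. (2020), and a monotone variance bonus in the spirit of Zhang et al. (2021).
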